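# Rotation invariance and exact nonparametric tolerance regions for directional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a nonrandomized tolerance region for directional data can be rotation invariant and still have a coverage whose law is the same for all absolutely continuous distributions. On the circle this is impossible for every sample size $n$, if the region is nontrivial, ignores the order of the observations and consists of a bounded number of arcs. Even if it may use the order, such a region cannot have Wilks's $\mathrm{Beta}(k,n+1-k)$ coverage. The same holds for caps on odd-dimensional spheres, and for spherical polytopes with a bounded number of faces on all spheres. Caps on the ordinary sphere behave differently: invariant caps that use the order attain Wilks's law if and only if $2\le k\le n-1$. For invariant caps that ignore the order we find a parity obstruction in every dimension. When $n$ is a power of two it rules out a nontrivial distribution-free coverage, and even an exact confidence level for the single content 0.9, 0.95 or 0.99. The proofs combine Ramsey's theorem with divisibility arguments.

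*Mathematics Subject Classification:* 62G15, 62H11, 62G30, 05D10.

*Key words:* nonparametric tolerance region, circular data, spherical data, statistically equivalent blocks, invariance, Ramsey's theorem.

## 1 Introduction

The tolerance intervals of Wilks (1941) have a coverage that does not depend on the sampled distribution. For $n$ observations from a continuous distribution on the line, the probability content $W$ of $k$ of the $n+1$ gaps between the order statistics satisfies

$$\mathbb P\{W\le s\}=F_k(s):=\frac{n!}{(k-1)!\,(n-k)!}\int_0^s u^{k-1}(1-u)^{n-k}\,du. \tag{1}$$

Wald (1943), Tukey (1947), Fraser (1951) and Kemperman (1956) obtained the same law in higher dimensions from statistically equivalent blocks. It also governs split conformal prediction (Vovk (2012)) and fully supported scenario programs (Campi and Garatti (2008), Calafiore (2026)). In the converse direction, Robbins (1944) showed under smoothness conditions that order statistics are the only symmetric distribution-free one-sided limits. Fraser and Guttman (1956) gave an analytic criterion for a region to be distribution-free.

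Blocks are cut by ordering functions, which the statistician has to choose. For directions this is a real drawback, since neither the circle nor the sphere has a natural origin. Ackermann (1985) therefore centred a union of arcs at an estimated median direction. Mushkudiani (2000) pointed out that the behaviour of this region was known only when the median direction is given. She proposed instead the smallest arc or cap containing a prescribed number of observations, following the minimum volume approach of Di Bucchianico, Einmahl and Mushkudiani (2001). These regions are invariant, but their confidence level is correct only asymptotically. In her simulations a nominal 95% came out between about 90% and 94%.

Later work has not removed this conflict. Split conformal caps, as used for instance by Amiri Shahbazi and Baheri (2026), depend on which observations are set aside. Full conformal regions (Lei, Robins and Wasserman (2013)) need no such choice, but they control the mean of the coverage rather than its law (see Bian and Barber (2023)).

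One would like a region that is distribution-free, rotation invariant, and symmetric in the observations. Any two of these properties can be had:

- a cap around the north pole through an order statistic lacks only invariance;
- a cap centred at the first observation through an order statistic of the rest lacks only symmetry;
- the minimum volume cap is invariant and symmetric.

On the line, the interval $[X_{(i)},X_{(n+1-i)}]$ has all three, with translations and reflections in place of rotations.

We show that for directional data the conflict is inherent. All regions below are nonrandomized.

1. On the circle, no nontrivial region made of a bounded number of arcs has all three properties, for any $n$. If symmetry is given up, Wilks's law (1) is still unattainable. The same is true for caps on odd-dimensional spheres and for polytopes with a bounded number of faces on any sphere (Theorem 1).
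2. On any sphere, no invariant region of any shape has the law of a single block. On the ordinary sphere, however, invariant caps that are not symmetric attain (1) for all $2\le k\le n-1$ (Theorem 2).
3. Symmetric invariant caps are subject to divisibility conditions on $\binom{n-1}{k-1}$, even if exactness is required at just one rational content $t\neq1/2$, with even denominator when the dimension is even (Theorem 3). In particular, on the circle or the sphere no such procedure has an exact confidence level for the content 0.9 at all large sample sizes.

These results are not caused by ties. A sample forming a regular polygon obviously admits no nontrivial symmetric invariant arc, but such samples form a null set, and we allow arbitrary behaviour on null sets. No continuity is assumed. We know of no earlier impossibility result of this kind.

Several tools are borrowed. Reducing an arbitrary procedure to one that sees only an ordering is a familiar device; see Yu and Chow (1991) for invariant estimation and Gui, Barber and Ma (2026) for conformal prediction. Frederickson and Lynch (1987) combined it with rotational symmetry to study leader election in a ring. The proof of Theorem 2(a) adapts an observation on bases from Clarkson (1995). Theorem 2(b) rests on a count of circles due to Lee (1982), Clarkson and Shor (1989) and Ardila (2004), which we rederive.

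Section 2 gives the definitions and three lemmas. Section 3 contains the main results, and Section 4 applies them and lists the cases that remain open.

## 2 The setup

Let $S^d$, $d\ge1$, be the unit sphere in $\mathbb R^{d+1}$, with uniform distribution $\lambda$. Let $\mathcal P$ be the class of distributions that are absolutely continuous with respect to $\lambda$. Put $B(x,\varepsilon)=\{y\in S^d:|y-x|\le\varepsilon\}$. A *cap* is a set $\{y\in S^d:\langle v,y\rangle\ge c\}$ with $|v|=1$, and it is a *hemisphere* if $c=0$. For $d=1$ caps are arcs.

A *region* assigns to each $\mathbf x=(x_1,\dots,x_n)$ a set $R(\mathbf x)\subset S^d$, such that $\{(\mathbf x,y):y\in R(\mathbf x)\}$ is Borel. It is called

- *invariant* if, for every rotation $g$, $R(g\mathbf x)=gR(\mathbf x)$ for almost all $\mathbf x$;
- *symmetric* if every permutation of the arguments leaves $R(\mathbf x)$ unchanged for almost all $\mathbf x$.

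Conditions on the shape of $R(\mathbf x)$ are also required only for almost all $\mathbf x$.

For i.i.d. $X_1,\dots,X_n$ from $P$, the *coverage* is $W=P(R(X_1,\dots,X_n))$. We say that $R$

- is *distribution-free* if the law of $W$ is the same for all $P\in\mathcal P$, and *trivial* if this law is the unit mass at 0 or at 1;
- has *Wilks's law with $k$ blocks*, $1\le k\le n$, if (1) holds for all $P\in\mathcal P$;
- is *exact at $t\in(0,1)$* if there is a $\gamma\in(0,1)$ with $\mathbb P\{W\ge t\}=\gamma$ for all $P\in\mathcal P$.

Given $N\ge n$ points, a *base* is an ordered $n$-tuple $s$ of them, without repetition, such that the other $N-n$ points all lie in $R(s)$. The first lemma is essentially the criterion of Fraser and Guttman (1956).

**Lemma 1** *(a) If $h$ is a bounded symmetric Borel function on $(S^d)^N$ and $\int h\,dP^N=c$ for all $P\in\mathcal P$, then $h=c$ almost everywhere.*

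*(b) If $R$ has Wilks's law with $k$ blocks, then almost every $N$-tuple of points has exactly*
$$n!\binom{N-n+k-1}{k-1} \tag{2}$$
*bases.*

**Proof** (a) Take $P$ proportional to $\sum_j w_j\lambda|_{E_j}$, for Borel sets $E_1,\dots,E_N$ and weights $w_j>0$. The resulting polynomial in $w$ vanishes. Its coefficient of $w_1\cdots w_N$ is $N!\int_{E_1\times\dots\times E_N}(h-c)\,d\lambda^N$, so $h=c$ almost everywhere.

(b) The number of bases is a symmetric function. Its expectation is $\frac{N!}{(N-n)!}\mathbb EW^{N-n}$, which equals (2). Apply (a). □

Next we construct points on which a region sees only an ordering. Let $G$ be a finite group of rotations, let $u_1,\dots,u_M\in S^d$, and let $\varepsilon>0$. The elements of $A=G\times\{1,\dots,M\}$ are called *clusters*. The cluster $a=(g,j)$ has centre $gu_j$ and ball $B_a=B(gu_j,\varepsilon)$. The group acts on $A$ by $h(g,j)=(hg,j)$.

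**Lemma 2** *Let a region $R$ and countably many null sets in powers of $S^d$ be given. There are points $y(a,l)\in B_a$, for $a\in A$ and "levels" $l=1,2,\dots$, with the following properties.*

*(i) $y(ha,l)=h\,y(a,l)$ for all $h\in G$.*

*(ii) No tuple of these points with distinct levels lies in one of the null sets.*

*(iii) For distinct $l_0,\dots,l_n$, whether*
$$y(a_0,l_0)\in R\big(y(a_1,l_1),\dots,y(a_n,l_n)\big) \tag{3}$$
*holds depends only on $a_0,\dots,a_n$ and the relative order of $l_0,\dots,l_n$.*

**Proof** Let the $z(j,l)$ be independent and uniform on $B(u_j,\varepsilon)$, and put $y((g,j),l)=g\,z(j,l)$. A tuple with distinct levels has an absolutely continuous law, and there are countably many such tuples. So we can fix a realization satisfying (i) and (ii).

Colour each set of $n+1$ levels by the table of truth values of (3), for all $a_0,\dots,a_n$ and all arrangements of these levels as $l_0,\dots,l_n$. There are finitely many colours. By Ramsey's theorem there is an infinite set of levels all of whose $(n+1)$-subsets have the same colour. Keep only these levels and renumber them in increasing order. □

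We always include among the null sets those on which an assumed property of $R$ fails: symmetry, invariance under an element of $G$, a shape condition, or the count (2).

Now suppose that $R$ is symmetric, and fix a linear order $\prec$ on $A$. Let $\nu=(\nu_a)$ be nonnegative integers with sum $n$. List the clusters as $a_1\preceq\dots\preceq a_n$, with $a$ repeated $\nu_a$ times, and put

$$R_\nu=R\big(y(a_1,2),y(a_2,4),\dots,y(a_n,2n)\big).$$

For each $a\in A$ there are $\nu_a+1$ indices $i\in\{0,\dots,n\}$ such that inserting $a$ after the $i$-th term keeps the list sorted. Let $k_a(\nu)$ be the number of these $i$ with $y(a,2i+1)\in R_\nu$.

For a probability vector $w=(w_a)$, write $w(I)=\sum_{a\in I}w_a$ and define

$$W_w=\sum_{a\in A}w_aU_a .$$

Here $\nu$ is multinomial$(n,w)$ and, given $\nu$, the $U_a$ are independent $\mathrm{Beta}(k_a(\nu),\nu_a+1-k_a(\nu))$ variables. We read $U_a=0$ if $k_a(\nu)=0$, and $U_a=1$ if $k_a(\nu)=\nu_a+1$. All atoms of $W_w$ are of the form $w(I)$.

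**Lemma 3** *Let $R$ be symmetric. The points of Lemma 2 can be chosen so that, for every $w$, $W_w$ is a limit in law of coverages of $R$ under distributions in $\mathcal P$. Consequently:*

*(a) If $R$ is distribution-free and nontrivial, it has Wilks's law with $k$ blocks for some $k$, and every $W_w$ has distribution function $F_k$.*

*(b) If $R$ is exact at $t$, then $1-\gamma=F_k(t)$ for some $1\le k\le n$. Moreover $\mathbb P\{W_w\le t\}=F_k(t)$ whenever $t$ is not of the form $w(I)$.*

**Proof** By Lebesgue's theorem, almost every point of $(S^d)^{n+1}$ is a density point of whichever of $\{(\mathbf x,y):y\in R(\mathbf x)\}$ and its complement contains it. Add the exceptional set to the null sets of Lemma 2.

Fix an integer $L$ and $r>0$. Generate an observation as follows. Choose a cluster $a$ according to $w$ and an independent uniform mark $\xi\in(0,1)$. If $a$ is the $j$-th cluster in the order $\prec$, take a uniform point in the ball of radius $r$ around $y(a,(j-1)L+\lceil L\xi\rceil)$. This defines a distribution in $\mathcal P$.

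Generate $X_1,\dots,X_n,Y$ independently in this way, and let $\nu$ count the clusters of the $X_i$. The $n+1$ levels are distinct with probability at least $1-(n+1)^2/L$. On that event, with probability tending to one as $r\to0$, we have $Y\in R(X_1,\dots,X_n)$ if and only if the same relation holds for the centres of the small balls.

Let $a$ be the cluster of $Y$. The marks of the $X_i$ in cluster $a$ cut $(0,1)$ into $\nu_a+1$ intervals. By symmetry and (iii), the relation for the centres says that the mark of $Y$ falls in one of $k_a(\nu)$ of these intervals, specified by $\nu$ and $a$. Given the clusters, marks and values of the $X_i$, the probability of this last event is a random variable $W'$ with the law of $W_w$. Hence

$$\limsup_{r\to0}\mathbb E|W-W'|\le (n+1)^2/L,$$

and the first assertion follows on letting $L\to\infty$.

With a single cluster, $W_w$ is 0, or 1, or has distribution function $F_k$ for some $1\le k\le n$. This identifies the law in (a) and the value of $\gamma$ in (b). The statements for general $w$ follow from convergence in law. □

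## 3 Main Results

**Theorem 1** *Let $n\ge1$, and let $R$ be an invariant region on $S^d$ satisfying one of the following conditions.*

*(i) $d=1$, and for some fixed $\delta>0$ the set $R(\mathbf x)$ or its complement always contains an arc of length $\delta$.*

*(ii) $d$ is odd, and for some fixed $q$ the set $R(\mathbf x)$ is always a Boolean combination of at most $q$ caps.*

*(iii) $d$ is arbitrary, and for some fixed $q$ the set $R(\mathbf x)$ is always a Boolean combination of at most $q$ hemispheres.*

*Then $R$ does not have Wilks's law for any $k$. If $R$ is also symmetric and distribution-free, then it is trivial.*

The constants $\delta$ and $q$ may depend on $n$. Condition (i) places no other restriction on the shape, and it holds for unions of a bounded number of arcs.

Say that a set *splits* a ball if it neither contains the ball nor is disjoint from it. The theorem rests on the next lemma.

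**Lemma 4** *Let $g$ be a rotation of prime order $N>n$, let $u\in S^d$ and $\varepsilon>0$. Suppose that $R$ is invariant and that, for almost all $\mathbf x$, $R(\mathbf x)$ splits fewer than $N-n$ of the balls $B(g^ju,\varepsilon)$, $j\in\mathbb Z_N$. Then $R$ does not have Wilks's law.*

**Proof** Suppose that $R$ has Wilks's law with $k$ blocks. Apply Lemma 2 with $M=1$, $u_1=u$ and the group generated by $g$, so that $A=\mathbb Z_N$.

Let $\sigma$ be a uniformly random bijection from $\mathbb Z_N$ to $\{1,\dots,N\}$, and consider the $N$ points $y(j,\sigma(j))$. For an ordered $n$-tuple $s$ of distinct elements of $\mathbb Z_N$, let $E_s$ be the event that the points indexed by $s$ form a base. By Lemma 1,

$$\sum_s\mathbb P(E_s)=n!\binom{N-n+k-1}{k-1}. \tag{4}$$

We claim that $(N-1)!\,\mathbb P(E_s)$ is an integer. Fix $s$ and a relative order $\pi$ of the levels on $s$. For $j$ not in $s$, whether $y(j,\sigma(j))$ lies in the region built on $s$ then depends only on which of the $n+1$ gaps between those levels contains $\sigma(j)$. Call $j$ *sensitive* if the answer is not the same for all gaps.

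Realize $\pi$ with the levels $2,4,\dots,2n$. The odd levels $1,3,\dots,2n+1$ represent all the gaps, so the resulting region splits the ball of every sensitive $j$. There are therefore at most $N-n-1$ sensitive indices.

It follows that the intersection of $E_s$ with the event that the order on $s$ is $\pi$ is determined by the relative order of $\sigma$ on a fixed set of at most $N-1$ indices. Its probability is thus a multiple of $1/(N-1)!$. Summing over $\pi$ proves the claim.

The bijection $j\mapsto\sigma(j+1)$ has the same law as $\sigma$. By invariance and Lemma 2(i), $\mathbb P(E_s)$ is therefore unchanged when 1 is added to every entry of $s$. The tuples $s$ fall into classes of $N$ under this shift, so $N$ divides $(N-1)!$ times the left side of (4).

On the other hand $n<N$ and $N-n+k-1<N$. So the prime $N$ does not divide $(N-1)!$ times the right side of (4), which is a contradiction. □

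**Proof of Theorem 1** By Lemma 3(a) it suffices to prove the first assertion. We verify the hypothesis of Lemma 4.

Under (i), let $g$ be the rotation through $2\pi/N$. For a large prime $N$ and small $\varepsilon$, every arc of length $\delta$ contains at least $n+1$ of the balls. These balls are not split.

Under (ii) or (iii), take a prime $N>n+q(d+1)$ and put $m=\lfloor(d+1)/2\rfloor$. Let $g$ rotate the $r$-th coordinate plane through $2\pi r/N$, for $r=1,\dots,m$. If $d$ is even, let it fix the last coordinate. Let $u$ be proportional to $(1,0,1,0,\dots)$.

Then $\langle v,g^ju\rangle-c$ is a trigonometric polynomial of degree at most $m$ in $2\pi j/N$. For $v\ne0$ it is not the zero polynomial, provided that $d$ is odd or $c=0$. So each hyperplane bounding one of the permitted caps contains at most $2m\le d+1$ of the points $g^ju$.

The permitted pairs $(v,c)$ with $|v|=1$ and $|c|\le1$ form a compact set. Hence, for small $\varepsilon$, each such hyperplane meets at most $d+1$ of the balls. A ball is connected, so it can be split only if it meets one of the $q$ bounding hyperplanes. At most $q(d+1)<N-n$ balls are split. □

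Caps on $S^2$ escape this argument, because the boundary of a cap can run along a whole orbit of $g$. The next theorem shows that they also escape its first conclusion.

**Theorem 2** *(a) For every $d\ge1$ and $n\ge 1$, no invariant region on $S^d$, of whatever shape, has Wilks's law with $k=1$ or $k=n$ blocks.*

*(b) For $d=2$ and $2\le k\le n-1$ there is an invariant cap with Wilks's law with $k$ blocks. It has three observations on its boundary and $k-2$ in its interior, and it uses the order of the observations.*

Each of Tukey's blocks has the law (1) with $k=1$. By (a), not even one of them can be chosen invariantly.

**Proof** (a) Passing to the complement, we may assume $k=1$. By Lemma 1, almost every set of at least $n$ points has exactly $n!$ bases. Put $K=n\cdot n!$, and fix $L\ge n$ with $n/(L+1)\le1/(2K)$.

Let $D_1,\dots,D_M$ be independent samples of size $L$ from $\lambda$, and let $D$ be their union. Independently choose a uniformly random base $s_i$ of each $D_i$. Let $B$ be the set of points occurring in bases of $D$, so that $|B|\le K$.

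Suppose that $D_i\cap B=\emptyset$. The $n!$ bases of $D$ are also bases of $D_i\cup B$, which therefore has no others. So $s_i$ is not a base of $D_i\cup B$, and some point of $B$ lies outside $R(s_i)$. This applies to at least $M-K$ indices $i$. Hence, almost surely, some $x\in D$ satisfies

$$\#\{i: x\notin D_i,\ x\notin R(s_i)\}\ge (M-K)/K. \tag{5}$$

By invariance, $\beta=\mathbb P\{x\notin R(s_1)\}$ is the same for every fixed $x\in S^d$. To compute it, let $x$ be uniform and independent of $D_1$. The bases $s$ of $D_1$ with $x\in R(s)$ are precisely the bases of $D_1\cup\{x\}$ that do not use $x$. By exchangeability their expected number is $n!\,(1-n/(L+1))$. Thus $\beta=n/(L+1)\le 1/(2K)$.

For each of the $ML$ sample points, the count in (5) is therefore binomial$(M-1,\beta)$. By Hoeffding's inequality it reaches $(M-K)/K$ with a probability that is exponentially small in $M$. For large $M$ the union bound contradicts (5).

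(b) Let $P\in\mathcal P$. Almost surely no four observations are coplanar. The convex hull of $N\ge4$ observations then has $N$ vertices and triangular faces, so it has $2N-4$ faces by Euler's formula. Equivalently, exactly $2N-4$ caps have three observations on their boundary and none inside. This also holds for $N=3$.

Let $V$ be the coverage of one of the two caps bounded by the circle through $X_1,X_2,X_3$, chosen by a fair coin. Then $2\binom N3\mathbb E(1-V)^{N-3}=2N-4$, that is,

$$\mathbb E(1-V)^m=\frac{6}{(m+2)(m+3)},\qquad m=0,1,\dots$$

Hence $V$ has density $6v(1-v)$, whatever $P$ is.

Let $\mathcal C_k$ be the set of caps with three of $X_1,\dots,X_n$ on their boundary and $k-2$ inside. For bounded measurable $\varphi$,

$$\begin{aligned}\mathbb E\sum_{C\in\mathcal C_k}\varphi(P(C))&=2\binom n3\binom{n-3}{k-2}\int_0^1\varphi(v)\,v^{k-2}(1-v)^{n-k-1}\,6v(1-v)\,dv\\&=2(k-1)(n-k)\int\varphi\,dF_k .\end{aligned}\tag{6}$$

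Taking $\varphi=1$ and using Lemma 1(a), we see that $\mathcal C_k$ almost surely has exactly $Q=2(k-1)(n-k)$ elements. By (6), a uniformly chosen element has Wilks's law.

It remains to make this choice without randomization. The scores $\langle X_i,X_1+\dots+X_n\rangle$ are rotation invariant and, since $n\ge3$, almost surely distinct. Their rank vector is uniform on the $n!$ permutations and independent of the unordered sample.

The number $Q$ divides $n!$. Indeed, if $k-1\ne n-k$, their product divides $(n-2)!$, and $n(n-1)$ is even. Otherwise $Q=(k-1)(n-1)$, a product of two distinct integers below $n$.

Divide the permutations into $Q$ classes of equal size. The caps in $\mathcal C_k$ almost surely have distinct areas. Select the $j$-th smallest when the rank vector is in the $j$-th class. □

We return to symmetric caps, now in every dimension and under the weaker demand of one exact confidence statement. Write $v_p(m)$ for the exponent of the prime $p$ in $m$.

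**Theorem 3** *Let $R$ be a symmetric invariant cap on $S^d$.*

*(a) If $R$ is distribution-free and nontrivial, then $d$ is even, and $R$ has Wilks's law with a $k$ for which $\binom{n-1}{k-1}$ is even.*

*(b) Suppose that $R$ is exact at a rational $t\ne1/2$ with denominator $b$ in lowest terms, and let $k$ be as in Lemma 3(b). If $d$ is odd, then $p^{\,v_p(n)+v_p(b)}$ divides $\binom{n-1}{k-1}$ for every prime $p$ dividing $b$. If $d$ and $b$ are even, then $\binom{n-1}{k-1}$ is even.*

For the proof, define

$$\tau(0,0)=1,\qquad \tau(m,i)=(-1)^{m-i}\binom{m-1}{i-1}\quad(1\le i\le m),$$

and $\tau(m,i)=0$ otherwise. In the notation of Section 2, put

$$T(\nu)=\prod_{a\in A}\tau\big(\nu_a,k_a(\nu)\big),\qquad \kappa=\sum_\nu T(\nu).$$

**Lemma 5** *Let $R$ be a symmetric invariant cap.*

*(a) If no element of $G$ other than the identity fixes a point of $S^d$, then $u_1,\dots,u_M$, $\varepsilon$ and $\prec$ can be chosen so that $|G|$ divides $\kappa$.*

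*(b) If $d$ is even, then $G$, $u_1,\dots,u_M$, $\varepsilon$ and $\prec$ can be chosen so that $\kappa$ is even.*

**Proof** Choose the $u_j$ so that every point of $S^d$ is within $\varepsilon$ of one of them. Order the clusters $(g,j)$ first by $j$. The order within each orbit is specified below.

Call $\nu$ *local* if the centres of the clusters in its support are within $6\varepsilon$ of each other. For local $\nu$, let $\mathcal N(\nu)$ be the set of clusters whose centres are within $6\varepsilon$ of all these centres. It contains the support of $\nu$, and its centres form a set of diameter at most $\eta=12\varepsilon$. The group acts on local $\nu$, and $\mathcal N(h\nu)=h\mathcal N(\nu)$.

Suppose that $T(\nu)\neq0$. Then $k_a(\nu)\le\nu_a$ for all $a$, so every ball $B_a$ contains a point outside $R_\nu$. Also $k_a(\nu)\ge1$ on the support of $\nu$, so the balls of the support meet $R_\nu$. The centre of the cap $R_\nu$ is within $\varepsilon$ of some $u_j$, hence within $2\varepsilon$ of a point outside the cap. So the radius of $R_\nu$ is less than $2\varepsilon$. It follows that $\nu$ is local, and that $B_a$ is disjoint from $R_\nu$ for all $a\notin\mathcal N(\nu)$.

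We claim that

$$T(h\nu)=T(\nu)\quad\text{if $\nu$ is local and $h\in G$ preserves $\prec$ on $\mathcal N(\nu)$.} \tag{7}$$

Interchanging $\nu$ and $h\nu$ if necessary, we may assume $T(\nu)\ne0$. The sorted list for $h\nu$ is $ha_1,\dots,ha_n$, so $R_{h\nu}=hR_\nu$. For $a\in\mathcal N(\nu)$, the positions at which $ha$ can be inserted in this list are those at which $a$ can be inserted in the list for $\nu$. Hence $k_{ha}(h\nu)=k_a(\nu)$. For $a\notin\mathcal N(\nu)$ both numbers are zero. This proves (7).

(a) Take $\varepsilon$ so small that $|gx-x|>\eta$ for all $x$ and all $g\neq1$, and order each orbit arbitrarily. Then $\mathcal N(\nu)$ contains at most one cluster from each orbit. So every $h$ preserves $\prec$ on it, and $h\nu\ne\nu$ for $h\ne1$. By (7), $\kappa$ is a sum over classes of $|G|$ equal terms.

(b) Decompose $\mathbb R^{d+1}$ into orthogonal subspaces of the odd dimensions $1$, $1$ and $d-1$. Let $g_i$ be the identity on the $i$-th subspace and minus the identity on the other two. Then $G=\{1,g_1,g_2,g_3\}$ is an abelian group of rotations, and $x+g_1x+g_2x+g_3x=0$ for all $x$. Take $\eta<1/2$.

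A subset of $S^d$ of diameter at most $\eta$ cannot contain both a pair $x,g_ix$ and a pair $z,g_{i'}z$ with $i\ne i'$. If it did, the three nontrivial elements of $G$ would move $z$ by at most $3\eta$, $\eta$ and $4\eta$. This would give

$$4=\Big|\sum_{r=1}^3(z-g_rz)\Big|\le8\eta<4 .$$

The same identity shows that each $u_j$ is moved a distance at most $\eta$ by at most one $g_i$.

Put $h_1=g_2$, $h_2=g_3$ and $h_3=g_1$. If $|g_iu_j-u_j|\le\eta$, order the orbit $j$ by

$$(1,j)\prec(g_i,j)\prec(h_i,j)\prec(h_ig_i,j).$$

Order the remaining orbits arbitrarily.

Give a local $\nu$ the type $i$ if $\mathcal N(\nu)$ contains two clusters $(g,j)$ and $(g_ig,j)$, and the type 1 if it contains no two clusters of one orbit. By the above the type is well defined, and it is unchanged by the action of $G$.

If $\nu$ has type $i$, then $h_i$ preserves the order of every such pair, and also the order between different orbits. So $T(h_i\nu)=T(\nu)$ by (7). Moreover $h_i\nu\ne\nu$, since otherwise $\mathcal N(\nu)$ would contain a pair $a,h_ia$. The local $\nu$ thus fall into pairs with equal values of $T$, and $\kappa$ is even. □

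**Proof of Theorem 3** We first describe the law of $W_w$. Write $x^{[m]}=x^m/m!$. The probability of $\nu$ is $n!\prod_aw_a^{[\nu_a]}$.

Given $\nu$, put $i=k_a(\nu)$, and consider the law of $w_aU_a$ multiplied by $w_a^{[\nu_a]}$. If $i=0$ or $i=\nu_a+1$, this is a mass $w_a^{[\nu_a]}$ at $0$ or at $w_a$. Otherwise it has, on $(0,w_a)$, the density

$$x^{[i-1]}(w_a-x)^{[\nu_a-i]}=\sum_{r=0}^{\nu_a-i}\tau(\nu_a-r,i)\,w_a^{[r]}\,x^{[\nu_a-r-1]} . \tag{8}$$

Write this density as the polynomial (8) on $(0,\infty)$ minus the same polynomial on $(w_a,\infty)$. Convolving over $a$ and summing over $\nu$, we obtain polynomials $J_I$, $I\subset A$, such that

$$\mathbb P\{W_w\le s\}=\sum_{I:\,w(I)<s}J_I\big(w,s-w(I)\big) \tag{9}$$

whenever all $w_a>0$ and $s$ is not of the form $w(I)$.

On $(0,\infty)$ the convolution of $x^{[m-1]}$ and $x^{[m'-1]}$ is $x^{[m+m'-1]}$. So (8) gives

$$J_\emptyset(w,s)=n!\sum_{\mathbf r}m_{\mathbf r}\,s^{[n-|\mathbf r|]}\prod_aw_a^{[r_a]},\qquad m_{\mathbf r}\in\mathbb Z,\quad m_{\mathbf 0}=\kappa . \tag{10}$$

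Here $\mathbf r=(r_a)$ ranges over nonnegative integer vectors with sum $|\mathbf r|\le n$. The same computation with one cluster gives

$$F_k(s)=\sum_{r=0}^{n-k}\tau(n-r,k)\binom nr s^{n-r}. \tag{11}$$

(a) Theorem 1 shows that $d$ is even. Make the choices of Lemma 5(b). By Lemma 3(a) and (9), $J_\emptyset(w,s)=F_k(s)$ for $0<s<\min_aw_a$. Comparing coefficients of $s^n$ gives $\kappa=\tau(n,k)=\pm\binom{n-1}{k-1}$. This number is therefore even.

(b) By Lemma 3(b), the right side of (9) at $s=t$ equals $F_k(t)$ on the open simplex, outside the walls $\{w:w(I)=t\}$. For $I\ne\emptyset,A$ each wall meets the open simplex. These walls are distinct, because $t\neq1/2$.

Cross the wall of $I$ at a point lying on no other wall. The polynomial expressions (9) on the two sides are each equal to $F_k(t)$ on a relatively open set, hence on the whole hyperplane $\sum_a w_a=1$. Their difference $J_I(w,t-w(I))$ therefore vanishes on that hyperplane. The set $I=A$ does not occur in (9), since $t<1$. Consequently

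$$J_\emptyset(w,t)=F_k(t)\quad\text{whenever }\textstyle\sum_aw_a=1 .$$

Evaluate this polynomial identity at a vertex of the simplex. By (10) and (11),

$$\sum_{r=0}^nd_r\binom nr t^{n-r}=0,\qquad d_r\in\mathbb Z,\quad d_0=\kappa-\tau(n,k).$$

Multiply by $b^n$, and let $p$ be a prime dividing $b$. For $r\ge1$ we have $\binom nr=\frac nr\binom{n-1}{r-1}$ and $v_p(r)\le r-1$, so

$$v_p\Big(\binom nr b^r\Big)\ge v_p(n)-v_p(r)+r\,v_p(b)\ge v_p(n)+v_p(b).$$

Since $p$ does not divide the numerator of $t$, it follows that

$$\kappa\equiv\pm\binom{n-1}{k-1}\pmod{p^{\,v_p(n)+v_p(b)}} . \tag{12}$$

If $d$ is odd, identify $\mathbb R^{d+1}$ with $\mathbb C^{(d+1)/2}$. Let $G$ be the group of roots of unity of order $p^{\,v_p(n)+v_p(b)}$, acting by multiplication, and combine (12) with Lemma 5(a). If $d$ and $b$ are even, combine (12) for $p=2$ with Lemma 5(b). □

**Corollary 1** *Let $t\neq1/2$ be rational with denominator $b$ in lowest terms.*

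*(a) Let $d\ge1$ and let $n$ be a power of two. Every symmetric invariant distribution-free cap is trivial. If $b$ is even, no symmetric invariant cap is exact at $t$.*

*(b) Let $d$ be odd and let $p$ be a prime dividing $b$. If, for some $e\ge0$, $p^e$ divides $n$ and $n\le p^{2e+1}$, then no symmetric invariant cap is exact at $t$.*

**Proof** By Kummer's theorem, $v_p\big(\binom{n-1}{k-1}\big)$ is the number of carries when $k-1$ and $n-k$ are added in base $p$.

In (a) all binary digits of $n-1$ equal 1, so there are no carries.

In (b), $n-1$ has at most $2e+1$ digits, of which the last $e$ equal $p-1$. No carry leaves these $e$ places or the leading place. So there are at most $e$ carries, whereas $v_p(n)+v_p(b)\ge e+1$.

In both cases Theorem 3 gives the result. □

## 4 Examples and open cases

**The arcs of Ackermann and Mushkudiani.** The shortest arc containing a given number of observations is symmetric and invariant. So is Ackermann's arc, if the estimator of the median direction is. By Theorem 1 neither is distribution-free, trivial cases apart, and no symmetric invariant correction that still returns an arc can make it so.

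Mushkudiani (2000) simulated the content $t=0.9$ with $n=300$ and $n=1000$. Corollary 1(b) applies to both sizes, with $p=5$ and $e=2$. At these sizes every symmetric invariant arc has a confidence level that varies with $P$, unless that level is identically 0 or 1. For the content 0.9, on the circle and on the sphere, the limit in her Theorem 2 cannot become an identity for all large $n$, whichever symmetric invariant caps are used.

**The price of invariance.** On the circle, start at $X_1$ and go counterclockwise to the $k$-th following observation, where $k\le n-1$. This invariant arc has the law (1) with $n-1$ in place of $n$. By Theorem 1 the lost observation cannot be recovered.

On $S^2$ nothing is lost. By Theorem 2, for $2\le k\le n-1$ Wilks's tables apply unchanged to a cap chosen uniformly from the $2(k-1)(n-k)$ caps in $\mathcal C_k$. Such a cap need not be small. The minimum volume cap containing $k+1$ observations is the smallest member of $\mathcal C_k$ whenever it has three observations on its boundary.

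**The divisibility condition is not an artefact.** Lemma 5(a) uses invariance under $G$ only. The proof of Theorem 3(a) therefore shows that an arc which is symmetric, has Wilks's law and commutes with the half-turn requires $\binom{n-1}{k-1}$ to be even. This coefficient is even when $n$ is odd and $k$ is even, and then such an arc exists.

To construct it, take a palindromic sequence $e_0,\dots,e_n$ of zeros and ones with $k$ ones. Cut $(0,2\pi)$ at the observations, number the gaps $0,\dots,n$, and keep those with $e_i=1$. This region has Wilks's law. If $m$ observations lie in $(0,\pi)$, it consists of $e_0+\dots+e_m$ gaps of $(0,\pi)$ and $e_m+\dots+e_n$ gaps of $(\pi,2\pi)$.

Given $m$, the contents of the gaps in each semicircle are exchangeable and independent of those in the other. So the law is unchanged if we instead keep the same numbers of gaps next to $\pi$ when $m>n/2$, and next to $0$ when $m<n/2$. The result is an arc, and it commutes with the half-turn because the sequence is palindromic.

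**Open cases.** Our results concern exactness. They do not exclude conservative regions, or regions with exact mean coverage. For symmetric invariant caps on even-dimensional spheres we have not settled the case in which $\binom{n-1}{k-1}$ is even. Symmetric regions of unrestricted shape with $2\le k\le n-1$ also remain open. Finally, we do not know whether invariant caps can have Wilks's law on $S^4,S^6,\dots$.
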